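# On the Conditional Independence Implication Problem: A Direct Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Niepert, Van Gucht, and Gyssens that their inference system $\mathcal A$ is (1) complete for general conditional independence (CI) statements, (2) sound and complete for stable CI statements, and (3) sound and complete for saturated CI statements. Completeness is obtained from a single coin toss and one extremal argument. That argument works on the given statement itself and needs no reduction to elementary statements. Soundness is obtained by checking each rule against an entropy identity. The characterization of derivability by semi-lattice inclusion is recovered as well.

## 1 Introduction

Reasoning with a probabilistic model often requires deciding whether some conditional independencies force another one. For discrete probability measures, this *implication problem* has no finite axiomatization that is both sound and complete (Studený [12]), and it is undecidable (Li [6]). It is therefore remarkable that a system $\mathcal A$ of six rules is (1) complete for general CI statements, (2) sound and complete for stable CI statements, and (3) sound and complete for saturated CI statements (Niepert, Van Gucht, and Gyssens [8], Theorems 8.3, 9.2, and 7.2). The purpose of this paper is to prove all three assertions in a simpler way.

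The proof in [8] has a combinatorial part and a probabilistic part. The first shows that derivability amounts to an inclusion of semi-lattices. It derives a composition rule, decomposes statements and semi-lattices along *witness sets*, and then runs an induction with a base case and three further cases. The second connects the inclusion to probability measures. It uses Möbius inversion, the *zero-density* and *Kronecker* properties, two more inductions, and the completeness theorem for saturated statements (Geiger and Pearl [3]). The framework was developed further in [4, 7, 9], where, in particular, saturated antecedents are allowed an arbitrary consequence.

A shortcut is known for the probabilistic part of completeness. Two-tuple counter-models go back to database theory (Sagiv et al. [10]) and to [3]. Kenig and Suciu [5, Section 2.2] record exactly which CI statements they violate, and observe that implication forces the inclusion. Combining this observation with the combinatorial part of [8] gives the shortest earlier proof of (1) that we know.[^1]

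We keep these counter-models, and the idea of descending through conditioning sets, which appears in both [8] and [5]. The simplification lies in two places. First, we replace the combinatorial part by one extremal argument with two cases. Composition, witness sets, witness decompositions, and the separate base case all disappear. Second, we prove soundness for stable and saturated statements together, by a direct check of the rules, with no Möbius inversion and no induction on a lattice. The proof of (1) uses no outside result. The proofs of (2) and (3) use one textbook fact about conditional mutual information.

[^1]: Our comparison of proofs is with [8] and [5]. The papers [4, 7, 9] are cited for their stated results, and we have not compared their proofs line by line.

## 2 CI Statements and System $\mathcal A$

We begin by fixing the notation, which follows [8]. Let $S$ be a finite set of variables. Juxtaposition denotes union, and a variable is identified with its singleton. A *measure* is a joint probability distribution of the variables in $S$, each having a finite domain.

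**Definition 2.1.** A *CI statement* is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. A measure $P$ *satisfies* it if
$$P(\mathbf c)\,P(\mathbf a,\mathbf b,\mathbf c)=P(\mathbf a,\mathbf c)\,P(\mathbf b,\mathbf c)$$
for all values $\mathbf a,\mathbf b,\mathbf c$ of $A,B,C$. For a set $\mathcal C$ of CI statements and a CI statement $c$, we write $\mathcal C\models c$ if every measure satisfying all of $\mathcal C$ satisfies $c$.

| Rule | Name |
|---|---|
| $I(A,\emptyset\mid C)$ | **Triviality** |
| $I(A,B\mid C)\to I(B,A\mid C)$ | **Symmetry** |
| $I(A,BD\mid C)\to I(A,D\mid C)$ | **Decomposition** |
| $I(A,D\mid C)\wedge I(A,B\mid CD)\to I(A,BD\mid C)$ | **Contraction** |
| $I(A,B\mid C)\to I(A,B\mid CD)$ | **Strong union** |
| $I(A,B\mid C)\wedge I(D,E\mid AC)\wedge I(D,E\mid BC)\to I(D,E\mid C)$ | **Strong contraction** |

Figure 1: System $\mathcal A$. Distinct letters denote disjoint sets.

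We write $\mathcal C\vdash c$ if $c$ can be derived from $\mathcal C$ by the rules in Figure 1. The *semi-graphoid* rules are the first four of these, together with *weak union*, $I(A,BD|C)\to I(A,B|CD)$.

## 3 Semi-Lattices and Derivations

In this section, we identify the semi-lattice of a CI statement with a set of counter-models. We then show how an inclusion of semi-lattices produces a derivation.

### 3.1 Semi-Lattices as Sets of Counter-Models

**Definition 3.1** ([8]). The *semi-lattice* of $I(A,B|C)$ is
$$\mathcal L(A,B|C)=\{U\subseteq S \mid C\subseteq U,\ A\not\subseteq U,\ B\not\subseteq U\}.$$
For a set $\mathcal C$ of CI statements, $\mathcal L(\mathcal C)$ is the union of the semi-lattices of its members.

It is immediate from the definition that
$$\mathcal L(A',B'|C')\subseteq\mathcal L(A,B|C)\quad\text{whenever } A'\subseteq A,\ B'\subseteq B,\ C'\supseteq C. \tag{3.1}$$

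For $U\subseteq S$, let $P_U$ be the measure under which the variables in $U$ are $0$ and all other variables equal one and the same fair coin. The following lemma is known (Kenig and Suciu [5]).

**Lemma 3.2.** *The measure $P_U$ violates a CI statement $c$ if and only if $U\in\mathcal L(c)$.*

*Proof.* Let $c=I(A,B|C)$. If $C\not\subseteq U$, then the value of $C$ determines every variable, so $c$ holds. If $A\subseteq U$ or $B\subseteq U$, then one side is constant, so $c$ holds. Otherwise, $C$ is constant and each of $A$ and $B$ reveals the coin. At the all-zero values, the equation of Definition 2.1 then reads $1\cdot\frac12=\frac12\cdot\frac12$, which is false. □

### 3.2 From Inclusion to Derivation

We now come to the central argument.

**Proposition 3.3.** *If $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$, then $\mathcal C\vdash c$.*

*Proof.* Fix $\mathcal C$, and suppose that $c=I(A,B|C)$ is a counterexample with $C$ maximal. By (3.1) and maximality,

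> $(*)$ every CI statement $I(A',B'|C')$ with $A'\subseteq A$, $B'\subseteq B$, and $C'\supsetneq C$ is derivable.

By *triviality* and *symmetry*, $A$ and $B$ are non-empty, so $C\in\mathcal L(c)$. Hence $C\in\mathcal L(X,Y|Z)$ for some $I(X,Y|Z)\in\mathcal C$. This means that $Z\subseteq C$ and that we can pick $x\in X-C$ and $y\in Y-C$. *Decomposition*, *symmetry*, and *strong union* give $I(x,y|C)$. There are two cases.

- Neither $x$ nor $y$ is in $AB$. Then $(*)$ provides $I(A,B|Cx)$ and $I(A,B|Cy)$, and *strong contraction* gives $c$.

- One of them is in $AB$. By *symmetry*, we may assume that $x\in A$. Then $(*)$ provides $I(x,B-y\,|\,Cy)$ and $I(A-x,B\,|\,Cx)$. *Contraction* of $I(x,y|C)$ with the first gives $I(x,By|C)$, and hence $I(x,B|C)$ by *decomposition*. Up to *symmetry*, *contraction* of $I(x,B|C)$ with the second gives $c$.

In both cases $c$ is derivable, a contradiction. □

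Note that the second case applies wherever $y$ lies: in $A$, in $B$, or in neither. The statements displayed there are well formed because $x\neq y$, $x\notin B$, and $x,y\notin C$.

## 4 General CI Statements - Completeness of $\mathcal A$

The main theorem follows at once.

**Theorem 4.1.** *For every set $\mathcal C$ of CI statements and every CI statement $c$, if $\mathcal C\models c$, then $\mathcal C\vdash c$.*

*Proof.* If $\mathcal C\nvdash c$, then Proposition 3.3 yields a set $U\in\mathcal L(c)-\mathcal L(\mathcal C)$. By Lemma 3.2, $P_U$ satisfies $\mathcal C$ and violates $c$. □

**Example 4.2.** Let $\mathcal C=\{I(a,b|d),\,I(a,d|b)\}$ and $c=I(a,bd|\emptyset)$, an instance of the *intersection* rule. The empty set lies in $\mathcal L(c)$ but not in $\mathcal L(\mathcal C)$. The resulting counter-model $P_\emptyset$ makes $a$, $b$, and $d$ copies of one coin.

## 5 Stable and Saturated CI Statements - Soundness and Completeness of $\mathcal A$

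In this section, we show that the rules of $\mathcal A$ preserve independencies that survive all further conditioning. The two remaining assertions are instances of this fact.

### 5.1 Stable Satisfaction

**Definition 5.1.** A measure *stably satisfies* $I(A,B|C)$ if it satisfies $I(A,B|V)$ for every $V$ with $C\subseteq V\subseteq S-AB$.

Fix a measure $P$, and let $h(X)$ be the Shannon entropy of its marginal on $X$. For arbitrary, possibly overlapping, sets $A,B,U\subseteq S$, the conditional mutual information is
$$m(A,B|U)=h(AU)+h(BU)-h(ABU)-h(U).$$
We use the standard fact that $m(A,B|U)\ge0$, with equality if and only if $A$ and $B$ are conditionally independent given $U$ (Cover and Thomas [1, Section 2.6]). Expanding the definition gives the chain rule
$$m(A,BD|U)=m(A,D|U)+m(A,B|UD). \tag{5.1}$$
In particular, the semi-graphoid rules are sound.

**Lemma 5.2.** *$P$ stably satisfies $I(A,B|C)$ if and only if $m(A,B|U)=0$ for all $U$ with $C\subseteq U\subseteq S$.*

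*Proof.* The "if" direction is clear. For the converse, take $D\subseteq B$ in (5.1). This shows that adding variables of $B$ to the conditioning set cannot increase $m(A,B|\cdot)$. By symmetry, the same holds for variables of $A$. Hence $0\le m(A,B|U)\le m(A,B\,|\,U-AB)=0$. □

**Proposition 5.3.** *If $P$ stably satisfies every member of $\mathcal C$ and $\mathcal C\vdash c$, then $P$ stably satisfies $c$.*

*Proof.* We check that each rule preserves the condition of Lemma 5.2. This is immediate for *triviality*, *symmetry*, and *strong union*. For *decomposition* and *contraction*, it follows from (5.1), applied at each $U\supseteq C$, and from $m\geq 0$. For *strong contraction*, let $U\supseteq C$ and use the identity
$$\begin{aligned}
&m(D,E|U)-m(D,E|UA)-m(D,E|UB)+m(D,E|UAB)\\
={}&m(A,B|U)-m(A,B|UD)-m(A,B|UE)+m(A,B|UDE).
\end{aligned}$$
It holds because both sides expand to $\sum_T(-1)^{|T|+1}h\big(U\cup\bigcup T\big)$, where $T$ runs over the sixteen sublists of $(A,B,D,E)$. The antecedent $I(A,B|C)$ makes the four terms on the right vanish. The antecedents $I(D,E|AC)$ and $I(D,E|BC)$ make the last three terms on the left vanish. Thus $m(D,E|U)=0$. □

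The identity is not new. It underlies the inference rule by which Studený [11] showed that the semi-graphoid rules are incomplete. Closure of stable independence under the first five rules was observed by de Waal and van der Gaag [2].

### 5.2 Stable and Saturated Antecedents

**Definition 5.4** ([2, 8]). A CI statement $I(A,B|C)$ is *stable in* a set $\mathcal D$ of CI statements if $I(A,B|V)$ follows from $\mathcal D$ by the semi-graphoid rules whenever $C\subseteq V\subseteq S-AB$. It is *saturated* if $ABC=S$.

**Theorem 5.5.** *Let $\mathcal C$ be a set of CI statements, each of which is stable in $\mathcal C$. Then, for every CI statement $c$, $\mathcal C\vdash c$ if and only if $\mathcal C\models c$.*

*Proof.* Since the semi-graphoid rules are sound, a measure that satisfies $\mathcal C$ satisfies each of its members stably. Proposition 5.3 now gives soundness, and Theorem 4.1 gives completeness. □

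If the members of $\mathcal C$ are instead stable in some other set $\mathcal D$, the same argument shows that $\mathcal C\vdash c$ implies $\mathcal D\models c$.

**Theorem 5.6.** *Let $\mathcal C$ be a set of saturated CI statements. Then, for every CI statement $c$, saturated or not, $\mathcal C\vdash c$ if and only if $\mathcal C\models c$.*

*Proof.* For a saturated statement $I(A,B|C)$, the only set $V$ in Definition 5.4 is $C$ itself. Hence each member of $\mathcal C$ is stable in $\mathcal C$, and Theorem 5.5 applies. □

We also recover the lattice characterization [8, Theorem 3.8].

**Corollary 5.7.** *For arbitrary $\mathcal C$ and $c$, the following are equivalent:*

*(1) $\mathcal C\vdash c$;*

*(2) every measure that stably satisfies all members of $\mathcal C$ satisfies $c$; and*

*(3) $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$.*

*Proof.* By Proposition 5.3, (1) implies (2), and by Proposition 3.3, (3) implies (1). Assume (2), and let $U\notin\mathcal L(\mathcal C)$. By (3.1) and Lemma 3.2, $P_U$ stably satisfies all members of $\mathcal C$. So it satisfies $c$, and $U\notin\mathcal L(c)$. □

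**Remark 5.8.** For saturated antecedents, the proof of Proposition 3.3 goes through with the semi-graphoid rules alone. Indeed, if $XYZ=S$, then $A\subseteq XY-C$. After exchanging $X$ and $Y$ if necessary, we can choose $x\in A\cap X$, so only the second case occurs. Moreover, $I(x,y|C)$ follows from $I(X,Y|Z)$ by *weak union*, *decomposition*, and *symmetry*, because $Z\subseteq C\subseteq XYZ$. With Lemma 3.2, this reproves the completeness of the semi-graphoid rules for saturated antecedents, due to Geiger and Pearl [3] for saturated consequences and to Gyssens, Niepert, and Van Gucht [4] for arbitrary ones.

## 6 Conclusion

The completeness of $\mathcal A$ was reduced to one observation. If an implication is not refuted by the coin measure that is constant on the conditioning set of its consequence, then some antecedent supplies an independence between two variables given that set. This independence lets the consequence be derived from statements with larger conditioning sets. Soundness for stable and saturated antecedents follows from the chain rule and one symmetric entropy identity. As a by-product, every instance rejected by the lattice-exclusion criterion of [8] comes with an explicit counter-model supported on two points.

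## References

[1] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[2] P. de Waal and L. C. van der Gaag. Stable independence and complexity of representation. In *Proc. UAI*, 2004. arXiv:1207.4120.

[3] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21(4):2001–2021, 1993.

[4] M. Gyssens, M. Niepert, and D. Van Gucht. On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements. *Information Processing Letters*, 114(11):628–633, 2014.

[5] B. Kenig and D. Suciu. Integrity constraints revisited: from exact to approximate implication. *Logical Methods in Computer Science*, 18(1), 2022. arXiv:1812.09987.

[6] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

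[7] M. Niepert, M. Gyssens, B. Sayrafi, and D. Van Gucht. On the conditional independence implication problem: a lattice-theoretic approach. *Artificial Intelligence*, 202:29–51, 2013.

[8] M. Niepert, D. Van Gucht, and M. Gyssens. On the conditional independence implication problem: a lattice-theoretic approach. In *Proc. UAI*, pages 435–443, 2008. arXiv:1408.2030.

[9] M. Niepert, D. Van Gucht, and M. Gyssens. Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning*, 51(5):531–543, 2010.

[10] Y. Sagiv, C. Delobel, D. S. Parker, and R. Fagin. An equivalence between relational database dependencies and a fragment of propositional logic. *Journal of the ACM*, 28(3):435–453, 1981.

[11] M. Studený. Multiinformation and the problem of characterization of conditional independence relations. *Problems of Control and Information Theory*, 18(1):3–16, 1989.

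[12] M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory*, volume B, pages 377–396, 1992.
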